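# A sharp limit to the asymptotic convexity of wide and shallow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For shallow networks with a fixed last layer, we find the sharp level above which the sublevel sets of every convex training loss are connected, or have the cohomology of a convex set up to a given degree. As the largest output weight tends to zero, this level tends to a constant determined by linear losses on a single component. Width therefore removes bad valleys asymptotically if and only if one component has none for linear losses. A matching example shows that even then, spurious valleys can persist at infinite width, with an exactly convex set of outputs.

## I. Introduction

Borkar and Pandit [6] study a network whose output is a fixed weighted average of many copies of one component. They observe that Minkowski averaging makes it asymptotically convex. They suggest that all local minima are therefore global in the limit, and perhaps already at large finite width. Convexification results of this kind [3], [8], [16], [18] control the set of outputs and the optimal value. In this note we determine how much of the convexity survives in parameter space.

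Let $m$ be the number of scalar training outputs, $W_k$ the sum of the $k$ largest output weights, and $\Delta$ the diameter of the set of outputs of one component. Let $\kappa$ be the largest suboptimality of a valley of a *linear* loss on *one* component. We show that for every convex 1-Lipschitz loss, the sublevel sets at least

$$\kappa+W_{m+r-1}(\Delta-\kappa) \tag{I.1}$$

above the convexified optimum are connected and have no cohomology in degrees $1,\dots,r$. The component need only be continuous, and the width may be infinite.

Two lower bounds, both for least squares, show that (I.1) cannot be improved. The term $\kappa$ is needed for *every* component at *every* width. The full expression, constant included, is optimal for all $m\ge2$, $r\ge 0$ and all weights, provided there are at least $m+r-1$ components.

Earlier theorems giving connected sublevel sets or no spurious valleys [13], [17] use a trainable linear last layer, which this model lacks. Other results [5], [10], [14] give paths along which the loss rises slightly, and so do not exclude valleys. Spurious local minima at arbitrarily large width are known for various activations [9], [19]. We are not aware of an earlier criterion for general components, or of a sharp threshold.

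The condition $\kappa=0$ is a variant of Banchoff's two-piece property [4]. Our proof uses an incidence set that Agrachev and Lerario [1] employed for quadratic maps, and a count of degrees in the spirit of the Lefschetz hyperplane theorem [2].

Section II fixes the notation and collects the topological facts we need. Section III treats half-spaces and then passes to convex sets. Section IV proves (I.1). Section V proves the lower bounds and ends with some remarks.

## II. Notation

The following conventions are in force throughout. All norms are Euclidean.

1. A component is a map $f_\beta:\mathbb R^d\to\mathbb R^s$ depending continuously on $\beta$ in a compact convex set $D\subset\mathbb R^p$. For training inputs $X_1,\dots,X_n$, put
$$\phi(\beta):=(f_\beta(X_1),\dots,f_\beta(X_n))\in\mathbb R^m,\qquad m=ns.$$
Every continuous $\phi:D\to\mathbb R^m$ arises in this way. We assume $m\ge2$. Let $P$ be the convex hull of $\phi(D)$, $\Delta$ its diameter, and $S$ the unit sphere of $\mathbb R^m$.

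2. The components are indexed by a finite initial segment $I$ of $\{1,2,\dots\}$, or by the whole of it. The weights $w_1\ge w_2\ge\cdots$ are positive on $I$, zero outside it, and sum to one. Put $W_k:=w_1+\dots+w_k$. The kernel $K_N^\alpha(i)\propto\alpha^{|i|}$, $|i|\le N\le\infty$, of [6] is included after sorting. For it, $w_1\to(1-\alpha)/(1+\alpha)$ as $N\to\infty$.

3. The parameter space $\Omega:=D^I$ has the product topology, so it is compact and contractible. The output at $B=(\beta_i)$ is
$$\Phi(B):=\sum_{i\in I}w_i\phi(\beta_i).$$
Thus $\Phi(\Omega)$ is the Minkowski sum $\sum_iw_i\phi(D)$.

4. The loss is $L:=\ell\circ\Phi$, with $\ell:\mathbb R^m\to\mathbb R$ convex and 1-Lipschitz. The convexified optimum is $\ell_*:=\min_P\ell$.

5. A *valley* of a continuous function $g$ on a compact space is a connected component of a nonempty set $\{g\le t\}$. It is *spurious* if it contains no global minimum [17]. Put
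$$\operatorname{val}(g):=\sup\{\min\nolimits_Vg: V\text{ is a valley of }g\}.$$

6. For $u\in S$, let $a(u)\le v(u)\le b(u)$ denote $\min u\cdot\phi$, $\operatorname{val}(u\cdot\phi)$ and $\max u\cdot\phi$. Define
$$\kappa:=\sup_{u\in S}\,(v(u)-a(u)),$$
$$\tau_k(u):=(1-W_k)v(u)+W_kb(u),\qquad \gamma_k:=(1-W_k)\kappa+W_k\Delta.$$
Both $\tau_k$ and $\gamma_k$ are nondecreasing in $k$, and
$$\tau_k(u)\le a(u)+\gamma_k. \tag{II.1}$$

7. $H_c^*$ is sheaf cohomology with compact supports and coefficients in a fixed field $\mathbb F$. On compact spaces it is Čech cohomology, written $H^*$. A compact set is *$r$-acyclic* if it is nonempty and connected and $H^q$ vanishes for $1\le q\le r$. Put
$$T_r(L):=\inf\{c\ge0:\{L\le\ell_*+t\}\text{ is $r$-acyclic for all }t\ge c\}.$$

For $t>\ell_*+T_0(L)$, the set $\{L<t\}$ is open and connected, hence path connected. In particular,

$$\operatorname{val}(L)-\ell_*\le T_0(L)\le T_r(L). \tag{II.2}$$

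We use the following standard facts, for which see [7], [11]. None requires finite dimension.

**Theorem II.1.** *For locally compact Hausdorff spaces, the following hold.*

*(a) $H^0_c(Z)$ consists of the locally constant functions with compact support. For $U$ open in $Z$, there is a long exact sequence*
$$\cdots\to H_c^{q-1}(Z\setminus U)\to H_c^q(U)\to H_c^q(Z)\to H_c^q(Z\setminus U)\to\cdots.$$

*(b) $H_c^*$ of an increasing union of open sets, or of a decreasing intersection of compact sets, is the direct limit of the groups of these sets.*

*(c) $H_c^*(Y\times Z)\cong H_c^*(Y)\otimes H_c^*(Z)$ as graded vector spaces.*

*(d) For continuous $\pi:E\to Z$, the sheaf $R^q\pi_!\mathbb F$ on $Z$ has stalks $H_c^q(\pi^{-1}(z))$, and there is a first quadrant spectral sequence*
$$H_c^j(Z;R^q\pi_!\mathbb F)\Rightarrow H_c^{j+q}(E).$$
*These sheaves are constant if $\pi$ is a product projection, and their formation commutes with restriction to open subsets of $Z$. An open inclusion of spaces over $Z$ induces a morphism of these sheaves, given on stalks by the maps in (a).*

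## III. Minkowski sums and half-spaces

We start with scalar outputs. Each component lying above the bottom of every valley contributes at least one cohomological degree, and a large average forces many components to lie there.

**Lemma III.1.** *Let $g:D\to\mathbb R$ be continuous, $v=\operatorname{val}(g)$, $b=\max g$, and $G(B)=\sum_iw_ig(\beta_i)$. Let $k\ge0$ and*
$$t\ge t'\ge(1-W_k)v+W_kb.$$
*Then $H_c^q(\{G>t\})=0$ for $q\le k$, and the map*
$$H_c^{k+1}(\{G>t\})\to H_c^{k+1}(\{G>t'\})$$
*is injective.*

*Proof.* First,
$$H_c^0(\{c<g\le c'\})=0\qquad\text{if }v\le c<c'. \tag{III.1}$$
Indeed, the support of a nonzero element would be a nonempty compact open subset of $\{g\le c'\}$ on which $g>c$. It would contain a valley whose minimum exceeds $v$.

By adding a constant, assume $g\ge1$. For $j\ge1$, let $g_j(\beta)$ be the largest point of the grid $v+2^{-j}\mathbb Z$ strictly below $g(\beta)$. Put
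$$G_j(B):=\sum_{i\in I,\ i\le j}w_ig_j(\beta_i).$$
The functions $G_j$ are lower semicontinuous, take finitely many values, and increase to $G$. In particular, $\{G_j>c\}$ and $\{G_j\ge c\}$ are both open for every $c$.

Fix a value $c>t'$ of $G_j$. The set $\{G_j=c\}$ is a finite disjoint union of nonempty boxes
$$\{B: c_i<g(\beta_i)\le c_i+2^{-j}\text{ for }i\in I,\ i\le j\},$$
where the $c_i$ are grid points with $\sum w_ic_i=c$. Each box is open in $\{G_j=c\}$, because there it is cut out by the strict inequalities alone.

In each box, at least $k+1$ of the $c_i$ are at least $v$. Otherwise, since $c_i<b$ and $v>0$, we would have $c\le v+W_k(b-v)\le t'$. By (III.1) and Theorem II.1(c),
$$H_c^q(\{G_j=c\})=0\qquad(q\le k).$$
By Theorem II.1(a), the map
$$H_c^q(\{G_j>c\})\to H_c^q(\{G_j\ge c\})$$
is therefore bijective for $q\le k$ and injective for $q=k+1$.

Start from the empty set and run through the values $c>t'$ in decreasing order. This proves both claims with $G_j$ in place of $G$. The sets $\{G_j>t\}$ increase to $\{G>t\}$, and likewise for $t'$. Direct limits preserve injectivity, so Theorem II.1(b) completes the proof. ∎

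Passing from half-spaces to a convex set costs $m-1$ degrees. The injectivity just proved lets us recover one of them, which is what makes the final bound sharp.

**Lemma III.2.** *Let $C\subset\mathbb R^m$ be nonempty, compact and convex, with support function $h(u)=\max_{x\in C}u\cdot x$. Write $\Omega(u,t):=\{u\cdot\Phi>t\}$. Suppose that:*

1. *$H_c^q(\Omega(u,h(u)))=0$ for all $u\in S$ and $q\le k$;*
2. *for each $u\in S$ there is $t<h(u)$ such that $H_c^{k+1}(\Omega(u,h(u)))\to H_c^{k+1}(\Omega(u,t))$ is injective;*
3. *$H_c^{k+1}(\Omega(u,h(u)))=0$ for at least one $u\in S$.*

*Then $H_c^q(\Omega\setminus\Phi^{-1}(C))=0$ for $q\le k-m+2$.*

*Proof.* Put $U:=\Omega\setminus\Phi^{-1}(C)$ and consider the open set
$$E:=\{(u,B)\in S\times\Omega: u\cdot\Phi(B)>h(u)\}\subset S\times U.$$
We compute its cohomology using each projection.

Let $\rho:E\to U$ be the second projection. For $x\notin C$, the set $\{u\in\mathbb R^m:u\cdot x>h(u)\}$ is a nonempty open convex cone. It lies in the half-space $\{u\cdot(x-x_0)>0\}$ for any $x_0\in C$. Central projection thus identifies each fibre of $\rho$ with a nonempty open convex subset of $\mathbb R^{m-1}$.

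The cohomology $H_c^*$ of such a fibre is concentrated in degree $m-1$, where it maps isomorphically to $H^{m-1}(S)=\mathbb F$. Hence $R^q\rho_!\mathbb F=0$ for $q\ne m-1$, and the inclusion $E\subset S\times U$ identifies $R^{m-1}\rho_!\mathbb F$ with the constant sheaf. By Theorem II.1(d),
$$H_c^q(U)\cong H_c^{q+m-1}(E). \tag{III.2}$$

Now let $\pi:E\to S$ be the first projection. Its fibres are the sets $\Omega(u,h(u))$. By the first hypothesis, $H_c^q(E)=0$ for $q\le k$, and $H_c^{k+1}(E)$ is the space of global sections of $\mathcal H:=R^{k+1}\pi_!\mathbb F$.

Let $\sigma$ be such a section. The set where its germ vanishes is open, and is nonempty by the third hypothesis. We claim that its complement is also open.

Suppose $\sigma_{u_0}\ne0$, and take $t<h(u_0)$ from the second hypothesis. Since $h$ is continuous and $\Phi$ is bounded, there is an open neighbourhood $O$ of $u_0$ with
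$$\pi^{-1}(O)\subset O\times\Omega(u_0,t).$$
This inclusion maps $\mathcal H|_O$ to the constant sheaf with stalk $H_c^{k+1}(\Omega(u_0,t))$, injectively on the stalk at $u_0$. The image of $\sigma$ is a locally constant function that is nonzero at $u_0$. So $\sigma_u\ne0$ for $u$ near $u_0$, as claimed.

Since $m\ge2$, the sphere $S$ is connected, and hence $\sigma=0$. Thus $H_c^q(E)=0$ for $q\le k+1$, and (III.2) gives the result. ∎

## IV. Main result

We first give a criterion for a single convex set of outputs.

**Lemma IV.1.** *Let $r\ge0$ and $k=m+r-1$. Let $C$ be nonempty, compact and convex, with support function $h$. Suppose that $h(u)\ge\tau_k(u)$ for all $u\in S$, and $h(u)\ge\tau_{k+1}(u)$ for some $u\in S$. Then $\Phi^{-1}(C)$ is $r$-acyclic.*

*Proof.* For $\epsilon>0$, the closed $\epsilon$-neighbourhood $C_\epsilon$ of $C$ has support function $h+\epsilon$ on $S$. Apply Lemma III.1 with $g=u\cdot\phi$, $t=h(u)+\epsilon$ and $t'=h(u)$. This verifies the first two hypotheses of Lemma III.2 for $C_\epsilon$. Applying it with $k+1$ in the distinguished direction verifies the third.

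Hence $H_c^q(\Omega\setminus\Phi^{-1}(C_\epsilon))=0$ for $q\le r+1$. By Theorem II.1(a), the restriction $H^q(\Omega)\to H^q(\Phi^{-1}(C_\epsilon))$ is an isomorphism for $q\le r$. By Theorem II.1(b), the same holds for $\Phi^{-1}(C)$. Since $\Omega$ is contractible, the claim follows. ∎

**Theorem IV.2.** *For every continuous component, all weights, every convex 1-Lipschitz $\ell$ and every $r\ge0$, the set $\{L\le\ell_*+t\}$ is $r$-acyclic whenever*
$$t\ \ge\ \gamma_{m+r-1}=\kappa+W_{m+r-1}(\Delta-\kappa).$$

*Proof.* Let $k=m+r-1$, and let $x_*$ minimize $\ell$ on $P$. Let $C$ be the intersection of $\{\ell\le\ell_*+t\}$ with the closed ball of radius $\max(t,\Delta)$ about $x_*$. Then $\Phi^{-1}(C)$ is the sublevel set in question. Also, $C$ contains the ball of radius $t$ about $x_*$. By (II.1),
$$h(u)\ge u\cdot x_*+\gamma_k\ge\tau_k(u)+\big(u\cdot x_*-a(u)\big)\ge\tau_k(u).$$

Fix any $u\in S$. After replacing $u$ by $-u$ if necessary, we have $u\cdot x_*-a(u)\ge\frac12(b(u)-a(u))$. Since $k\ge1$, we have $w_{k+1}\le\frac12$, and so
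$$\tau_{k+1}(u)-\tau_k(u)=w_{k+1}(b(u)-v(u))\le\tfrac12(b(u)-a(u)).$$
Thus $h(u)\ge\tau_{k+1}(u)$ in this direction, and Lemma IV.1 applies. ∎

With $M$ equal weights and $\kappa=0$, all sublevel sets from level $\ell_*+(m-1)\Delta/M$ upwards are connected. So a bound of the type that the Shapley–Folkman lemma gives for the global minimum [3] holds at the bottom of every valley.

Any component can be brought into this case by grouping copies in pairs and training the split of the weight within each pair.

**Corollary IV.3.** *For any continuous $\phi$, the network built from*
$$\tilde\phi(\beta,\beta',\xi):=(1-\xi)\phi(\beta)+\xi\phi(\beta'),\qquad(\beta,\beta',\xi)\in D\times D\times[0,1],$$
*has the same $P$ and $\ell_*$, and satisfies $T_r(L)\le W_{m+r-1}\Delta$.*

*Proof.* It suffices to show that $\kappa=0$ for $\tilde\phi$. We use the familiar device of moving a neuron while its weight is zero [17]. Given $u$, move $\xi$ to the better endpoint of $[0,1]$. Move the parameter that now has weight zero to a minimizer of $u\cdot\phi$, and then move $\xi$ to the other endpoint. This path reaches a global minimum of $u\cdot\tilde\phi$ without increasing it. ∎

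## V. The Least Mean Square criterion

For a label vector $y\in\mathbb R^m$, put $L_y:=\|\Phi-y\|$. This has the same valleys and local minima as the empirical mean square error. For labels deep inside $P$, the suggestion of [6] is correct as far as valleys are concerned.

**Corollary V.1.** *If $P$ contains the ball of radius $\gamma_{m+r}$ about $y$, then $\{L_y\le t\}$ is $r$-acyclic for every $t\ge0$. This includes the set $\Phi^{-1}(y)$ of interpolating networks.*

*Proof.* We have $u\cdot y\ge a(u)+\gamma_{m+r}\ge\tau_{m+r}(u)$ for all $u\in S$. So Lemma IV.1 applies to every compact convex set containing $y$. ∎

We turn to the lower bounds. The first shows that the term $\kappa$ in Theorem IV.2 can never be reduced.

**Theorem V.2.** *Let $\phi$ be any continuous component with $\kappa>0$, and let $0<\epsilon<\kappa$. There is a nonempty open set of labels $y$ with the following property. For every choice of weights, finite or infinite, $L_y$ has a valley consisting of local minima of value at least $\min L_y+\kappa-\epsilon$.*

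*Proof.* Choose $u\in S$ and a valley $V$ of $g:=u\cdot\phi$ on which
$$g>c:=a(u)+\kappa-\epsilon/2.$$
Say $V$ is a component of $\{g\le t\}$. A component of a compact Hausdorff space is the intersection of its closed and open neighbourhoods. Hence some closed and open subset $Z$ of $\{g\le t\}$ satisfies $V\subset Z\subset\{g>c\}$.

Choose $U\supset Z$ open in $D$, with closure contained in $\{g>c\}$ and disjoint from $\{g\le t\}\setminus Z$. Fix $\beta^\circ\in V$. Since $g>t$ on the compact set $\overline U\setminus U$, there is $\delta>0$ such that $g\ge g(\beta^\circ)+\delta$ there.

Take $\eta>0$ with $\eta\Delta<\min(\delta,\epsilon/4)$. Consider the labels $y\notin P$ for which the gradient of $\ell(x)=\|x-y\|$ is at distance less than $\eta$ from $u$ throughout $P$. They form an open set, which contains $-Ru$ for large $R$. For these labels,
$$|\ell(x)-\ell(x')-u\cdot(x-x')|\le\eta\|x-x'\|\qquad(x,x'\in P). \tag{V.1}$$

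Given the weights, choose $M\in I$ with $W_M(\kappa-\epsilon/2)\ge\kappa-3\epsilon/4$. Let $\mu$ be the minimum of $L_y$ on
$$Q:=\{B:\beta_1,\dots,\beta_M\in\overline U\}.$$
If $B\in Q$ has $\beta_i\notin U$ for some $i\le M$, then replacing $\beta_i$ by $\beta^\circ$ lowers $L_y$ by at least $w_i(\delta-\eta\Delta)>0$, by (V.1).

So all minimizers on $Q$ lie in its interior. They are local minima of $L_y$, and they form a closed and open subset of $\{L_y\le\mu\}$, which therefore contains a valley. Finally, compare a minimizer with the network whose components all minimize $g$. By (V.1),
$$\mu-\min L_y\ge W_M(\kappa-\epsilon/2)-\eta\Delta\ge\kappa-\epsilon.\qquad∎$$

Together with (II.2) and Theorem IV.2, this determines the wide limit.

**Corollary V.3.** *For every continuous component, all weights and all $r\ge0$,*
$$\kappa\le\sup_\ell\,(\operatorname{val}(L)-\ell_*)\le\sup_\ell T_r(L)\le\kappa+(m+r-1)w_1(\Delta-\kappa).$$
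*Both suprema thus tend to $\kappa$ as $w_1\to0$. In particular, this holds in the limit $N\uparrow\infty$, $\alpha\uparrow1$ of [6].*

The second lower bound shows that the remaining term is also exact. Its labels come from a single teacher component $\beta^*$, as in [6, Section V], and carry no noise.

**Theorem V.4.** *Let $m\ge2$, $0\le\kappa_0<1$ and $0<\eta<1$. There are a simplex $D$, a piecewise linear $\phi:D\to\mathbb R^m$ with $\kappa=\kappa_0$ and $\Delta=1+\eta$, and a label $y=\phi(\beta^*)$, such that*
$$T_r(L_y)\ \ge\ \kappa+W_{m+r-1}(\Delta-\kappa-\eta)$$
*for every $r\ge0$ and all weights with $|I|\ge m+r-1$. For $r=0$, the same lower bound holds for $\operatorname{val}(L_y)$, while $\min L_y=0$.*

*Proof.* **The component.** Take the index set
$$J:=\{o,\,*,\,c_1,c_2,c_3,\,\pm1,\dots,\pm(m-1)\}$$
and the simplex $D:=\{\beta\in\mathbb R^J:\beta\ge0,\ \sum_j\beta(j)\le1\}$. Call $A\subset J$ *admissible* if $|A|\le2$ and $A\ne\{o,*\}$.

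The points of $D$ with admissible support form a simplicial complex $\Sigma$. Its vertices are the origin and the unit vectors $\delta_j$, $j\in J$. Any two vertices are joined by an edge, except $\delta_o$ and $\delta_*$. Define
$$\theta(\beta):=\max_{A\text{ not admissible}}\ \min_{j\in A}\beta(j),\qquad \lambda(\beta)(j):=(\beta(j)-\theta(\beta))_+.$$
The support of $\lambda(\beta)$ is admissible, and $\theta=0$ on $\Sigma$. So $\lambda$ is a piecewise linear retraction of $D$ onto $\Sigma$.

Moreover, $\lambda$ is constant on the segment from $\beta$ to $\lambda(\beta)$. Indeed, the point $(1-\xi)\beta+\xi\lambda(\beta)$ is obtained by applying the nondecreasing map $x\mapsto x-\xi\min(x,\theta(\beta))$ to each coordinate. Its threshold is therefore $(1-\xi)\theta(\beta)$, and its image is $\lambda(\beta)$.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and put $e:=e_m$. Define $\phi$ on the vertices of $\Sigma$ by
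$$\phi(\delta_o)=0,\qquad\phi(\delta_*)=\kappa_0e,\qquad\phi(\delta_{c_j})=e,$$
$$\phi(\delta_{\pm i})=e\pm\eta e_i,\qquad\phi(0)=(1+\eta)e.$$
Extend it affinely to each simplex of $\Sigma$, and then to $D$ by $\phi=\phi\circ\lambda$. Then $\Delta=1+\eta$. Take $\beta^*=\delta_o$, so that $y=0$ and $\ell_*=\min L_y=0$.

**The value of $\kappa$.** Fix $u\in S$ and a vertex minimizing $u\cdot\phi$. From any $\beta$, we can move to $\lambda(\beta)$ and then to a vertex without increasing $u\cdot\phi$. We can continue along an edge to the minimizing vertex, unless the two vertices are $\delta_o$ and $\delta_*$. In that case their values differ by at most $\kappa_0$. Hence $\kappa\le\kappa_0$.

Conversely, on a simplex of $\Sigma$ containing $\delta_*$, we have $e\cdot\phi\ge\kappa_0$, with equality only at $\delta_*$. So $\lambda^{-1}(\delta_*)$ is closed and open in $\{e\cdot\phi\le\kappa_0\}$. Since $\min e\cdot\phi=0$, this gives $\kappa=\kappa_0$.

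**An open piece of a sublevel set.** Let $k=m+r-1$, choose $M\in I$ with $M\ge k$, and put
$$t:=W_k+(W_M-W_k)\kappa_0,\qquad F:=\{L_y\le t\}\cap\Sigma^I.$$
Applying $\lambda$ to each component retracts $\{L_y\le t\}$ onto $F$. It therefore suffices to show that $F$ is not $r$-acyclic.

Let $O$ be the open subset of $\Sigma^I$ defined by the following conditions:

- $\beta_i(+i)>0$ and $\beta_i(-i)>0$ for $1\le i\le m-1$;
- $\beta_i(c_1)>0$ and $\beta_i(c_2)>0$ for $m\le i\le k$;
- $\beta_i(*)>0$ for $k<i\le M$.

On $O$, the height $e\cdot\phi(\beta_i)$ is at least $1$ for $i\le k$, at least $\kappa_0$ for $k<i\le M$, and at least $0$ for $i>M$. Thus
$$L_y\ge e\cdot\Phi\ge t\quad\text{on }O. \tag{V.2}$$

On $O\cap F$, all these inequalities are equalities, and $\Phi=te$. So each of the first $k$ components lies on the open edge joining its two prescribed vertices. Also, $\beta_i=\delta_*$ for $k<i\le M$, and $\phi(\beta_i)=0$ for $i>M$.

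For $i\le m-1$, only the $i$th component now contributes to the $i$th coordinate of $\Phi$. It must therefore sit at the midpoint of its edge. Conversely, every configuration just described lies in $O\cap F$. Writing $A$ for the open edge from $\delta_{c_1}$ to $\delta_{c_2}$, we obtain
$$O\cap F\cong A^r\times Z,\qquad Z:=\prod_{i\in I,\ i>M}\big(\Sigma\cap\phi^{-1}(0)\big). \tag{V.3}$$
The set $Z$ is nonempty and compact.

**The case $r=0$.** By (V.3), $O\cap F$ is nonempty, compact and open in $F$. It misses the point of $F$ whose components all equal $\delta_o$. So $F$ is disconnected. The preimage of $O\cap F$ under the retraction contains a valley on which $L_y=t$. By (V.2), this valley consists of local minima.

**The case $r\ge1$.** The one-point compactification of $A^r$ is the sphere $S^r$. Define $\chi:F\to S^r$ to be the projection to $A^r$ on $O\cap F$, and the point at infinity elsewhere. It is continuous, since $O\cap F$ is open in $F$ and the projection in (V.3) is proper.

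Take a point of $O\cap F$. Keeping its other components fixed, let each of $\beta_m,\dots,\beta_k$ run round the boundary of the triangle with vertices $\delta_{c_1},\delta_{c_2},\delta_{c_3}$. Since $\phi=e$ on this loop, we obtain an $r$-dimensional torus $\mathbb T\subset F$.

The restriction $\chi|_{\mathbb T}$ collapses the complement of the open cell $A^r$. Hence the composite
$$H^r(S^r)\to H^r(F)\to H^r(\mathbb T)$$
is an isomorphism, and $H^r(F)\ne0$.

In both cases, $T_r(L_y)\ge t$. Take $M=|I|$ if $I$ is finite, and let $M\to\infty$ otherwise. This gives the bound $\kappa_0+W_k(1-\kappa_0)$, as required. ∎

**Remark V.5.** Exact convexity of the set of outputs does not help. For the kernel $K^\alpha_\infty$ with $\alpha\ge m/(m+2)$,
$$1-W_i\ge\frac{2\alpha}{1-\alpha}\,w_i\ge mw_i\quad\text{for all }i.$$
A greedy argument known from repeated games [15] then gives $\Phi(\Omega)=P$. Write $x\in P$ as a convex combination of $m+1$ points of $\phi(D)$. Assign the components in turn to the point whose coefficient has the largest unfilled part. At step $i$, that part is at least $(1-W_{i-1})/(m+1)\ge w_i$, so every coefficient is filled exactly in the limit.

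Nevertheless, the example of Theorem V.4 with $\kappa_0=0$ has a spurious valley of loss $W_{m-1}$. For odd $m$, this equals $1-\alpha^{(m-1)/2}$.

**Remark V.6.** Kuiper's argument for tight immersions [12] shows that smooth nondegenerate components have $\kappa>0$ once their outputs span enough dimensions. A related construction appears in [9].

Suppose that $\phi$ is $C^2$ near $D$, has injective derivative, and satisfies $\dim P>p(p+3)/2$. Let $\beta_0$ maximize $\|\phi\|$ on $D$, and put $u_0=-\phi(\beta_0)$. For some $c>0$ and all $\beta\in D$ near $\beta_0$,
$$u_0\cdot(\phi(\beta)-\phi(\beta_0))\ge\tfrac12\|\phi(\beta)-\phi(\beta_0)\|^2\ge c\|\beta-\beta_0\|^2.$$
Some unit vector $u$ parallel to the affine hull of $P$ is orthogonal to all first and second partial derivatives of $\phi$ at $\beta_0$. Then $\beta_0$ is a strict local minimum of both functions $(\pm u+\epsilon u_0)\cdot\phi$, for every $\epsilon>0$. Letting $\epsilon\downarrow0$ gives $\kappa\ge\frac12(b(u)-a(u))>0$. Theorem V.2 thus applies to all such components, and Corollary IV.3 gives a way to repair them.

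**Remark V.7.** Theorem IV.2 concerns sublevel sets. It excludes strict local minima above the level $\ell_*+\gamma_{m-1}$, but it does not exclude flat ones, and it makes no claim about the convergence of SGD. The example in Theorem V.4 uses $p=2m+3$ parameters per component. We do not know the sharp bound when $p$ is fixed and $m$ grows.
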